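\documentclass[letterpaper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\teq}{\mathit{TEQ}}
\newcommand{\ba}{\mathit{BA}}
\newcommand{\dom}{\overline{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}

\title{The number of tournaments with $k$ disjoint TEQ-retentive sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BS13} found a counterexample to Schwartz's conjecture on $24$ alternatives. We ask how common counterexamples are. For $2\le k\le n/12$, we show that the proportion of labeled tournaments of order $n$ with $k$ pairwise disjoint $\teq$-retentive sets is $2^{-\Theta(kn)}$. The same estimate holds for the Banks set when $k\ge2$ is at most a smaller constant fraction of $n$. By contrast, no tournament has two disjoint sets that are retentive with respect to the set of $3$-kings.
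\end{abstract}

\section{Introduction}

Let $T=(A,\succ)$ be a \emph{tournament}, so that exactly one of $x\succ y$ and $y\succ x$ holds for any two alternatives in the finite set $A$. We write $\dom_X(x)$ for the members of $X$ that dominate $x$ and $D_X(x)$ for those dominated by $x$, omitting the subscript if $X=A$. Subsets of $A$ are identified with the subtournaments they induce. A \emph{tournament solution} $S$ chooses a nonempty set of alternatives from each tournament and is invariant under isomorphisms. A nonempty set $X$ is \emph{$S$-retentive} if it contains $S(\dom(x))$ for each $x\in X$ that has a dominator. The tournament equilibrium set $\teq$, defined by recursion on the order, chooses the union of the minimal $\teq$-retentive sets. The \emph{Banks set} $\ba$ consists of the top elements of the maximal transitive subsets, and $\teq\subseteq\ba$ \citep{Sch90}. The set $K_j$ of \emph{$j$-kings} consists of the alternatives that reach all others in at most $j$ steps. Thus $K_2$ is the uncovered set, and $\ba\subseteq K_2\subseteq K_3$.

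\citet{Sch90} conjectured that no tournament has two disjoint $\teq$-retentive sets. This was refuted non-constructively by \citet{BCK13}, and then by \citet{BS13} with an explicit tournament of order $24$. The conjecture does hold up to order $14$ \citep{Yang16}, for several special classes of tournaments \citep{MSY15}, and whenever some alternative has at most four dominators \citep{DT26}. Experiments by \citet{BFHM10} suggest that counterexamples are rare, but none of these results estimates their number. For the Banks set and the minimal covering set, it is known that all alternatives are chosen in almost all tournaments \citep{Fey08,SF12}. These theorems do not exclude disjoint retentive sets either.

In this note, we determine the order of the exponent in the proportion of counterexamples, and we do so for any number of retentive sets up to $n/12$. Let $p_S(n,k)$ be the proportion of tournaments on $\{1,\dots,n\}$ that have $k$ pairwise disjoint $S$-retentive sets. Distinct minimal retentive sets are disjoint, so these are the tournaments with at least $k$ minimal ones.

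\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that
\begin{align*}
2^{-12kn}&\le p_{\teq}(n,k)\le 2^{-ckn} &&\text{for } 2\le k\le n/12,\text{ and}\\
2^{-Ckn}&\le p_{\ba}(n,k)\le 2^{-ckn} &&\text{for } 2\le k\le n/C.
\end{align*}
The upper bounds hold for all $k\ge 2$.
\end{theorem}

In particular, a tournament can have linearly many minimal $\teq$-retentive sets, and the analogue of Schwartz's conjecture for $\ba$-retentive sets is false. Both lower bounds come from the way in which \citeauthor{BS13} join the two halves of their example. The upper bound is the main part of the proof. Almost all large tournaments contain a counterexample as a subtournament, so the properties of $\teq$ that depend on the conjecture are not available. We only use that $\teq$ is invariant under isomorphisms and that $\teq(T)$ is retentive. The resulting constant $c$ is very small, and we do not determine the best one.

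\citet{BBFH14} proved that no tournament has two disjoint retentive sets with respect to the top cycle. Since $K_3$ is contained in the top cycle, the following statement strengthens theirs.

\begin{theorem}\label{thm:kings}
No tournament has two disjoint $K_3$-retentive sets.
\end{theorem}

The uncovered set lies between $\ba$ and $K_3$. It inherits the upper bound of Theorem~\ref{thm:main}, but we do not know whether it admits two disjoint retentive sets at all.

\section{The Construction}

Let $H$ be a tournament whose alternatives are split into nonempty parts $H_1$ and $H_2$. For $k\ge2$, take copies $H^1,\dots,H^k$ of $H$ and, for all $i<j$, let
\[
H^i_1\succ H^j_2,\qquad H^i_2\succ H^j_1,\qquad H^j_1\succ H^i_1,\qquad H^j_2\succ H^i_2 .
\]
For $k=2$, this is the pattern of \citet{BS13}, which was studied further by \citet{BBSS18}.

Let $x\in H^i_a$ and $B=\dom(x)\setminus H^i$. Whichever copy it lies in, every member of $B$ dominates $H^i_a$ and is dominated by $H^i_{3-a}$. Hence $B$ is a component of $\dom(x)$, that is, its members all have the same relation to each remaining alternative. Contracting $B$ to a single alternative $b$ gives a tournament $H_x$. It consists of $\dom_H(x)$ and $b$, where $b$ dominates exactly the alternatives from $H_a$, and it depends on neither $i$ nor $k$.

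Both $\teq$ and $\ba$ are composition-consistent \citep{LLL96}. For these solutions, therefore, $S(\dom(x))$ meets $B$ if and only if $b\in S(H_x)$. So, for any $k\ge 2$, the copies are $S$-retentive if and only if
\begin{equation}\label{eq:crit}
b\notin S(H_x)\quad\text{for all }x\in H.
\end{equation}

\citet{BS13} give a tournament $H$ of order $12$ for which both copies are $\teq$-retentive when $k=2$. This tournament thus satisfies \eqref{eq:crit} for $\teq$.

\citet{BCK13} prove that there is a tournament $H=H_1\cup H_2$ in which every transitive subset of either part is dominated by some alternative of the other part. Let $C$ be its order. We claim that it satisfies \eqref{eq:crit} for $\ba$. Let $x\in H_a$, and let $Q\cup\{b\}$ be a transitive subset of $H_x$ with $b\succ Q$. Then $Q\cup\{x\}$ is a transitive subset of $H_a$ and is dominated by some $z\in H_{3-a}$. This $z$ belongs to $H_x$ and dominates $Q\cup\{b\}$, which is therefore not maximal.

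Finally, place the $k$ copies on the first $k|H|$ alternatives of $\{1,\dots,n\}$ and let them dominate all other alternatives. Their dominator sets do not change, so they remain retentive. We have prescribed at most $k|H|n$ edges, which proves both lower bounds of Theorem~\ref{thm:main}.

\section{The Upper Bound}

Every $\ba$-retentive set is $\teq$-retentive, so it suffices to bound $p_{\teq}(n,k)$. In this section, \emph{retentive} means $\teq$-retentive, and $T$ is a uniformly random tournament on a set $A$ of $n$ alternatives. We let
\[
\ell=\ln n,\qquad \eps=\ell^{-2},
\]
and assume that $n$ is large unless stated otherwise. For $Q\subseteq A$, let $\dom(Q)$ be the set of alternatives that dominate all of $Q$. Given the edges that meet $Q$, the tournament on $\dom(Q)$ is again uniformly random.

Besides Hoeffding's inequality, we need an inequality of \citet{Fin92}. If events $E_1,\dots,E_j$ are determined by independent random variables, each of which is used by at most $r$ of the events, then
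\begin{equation}\label{eq:finner}
\Pr[E_1\cap\dots\cap E_j]\le\prod_{i}\Pr[E_i]^{1/r}.
\end{equation}

We first rule out very small retentive sets. We then show how probability bounds pass from dominator sets to the whole tournament, and use this to rule out retentive sets of size at most $n/2$.

\subsection{Small sets}

Recursively, call a nonempty set $X$ \emph{weakly retentive} if, for every $x\in X$ that has a dominator, $X$ contains a weakly retentive set of the tournament $\dom(x)$. The following facts are immediate by induction on the order. The first uses that $\teq(U)$ is retentive in $U$.
\begin{enumerate}
\item[(W1)] Every retentive set is weakly retentive.
\item[(W2)] No alternative dominates all members of a weakly retentive set.
\item[(W3)] A weakly retentive set remains so in every subtournament that contains it.
\item[(W4)] Whether $X$ is weakly retentive only depends on the edges that meet $X$.
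\end{enumerate}

\begin{lemma}\label{lem:small}
For some $c_1>0$, the probability that $T$ has a weakly retentive set of size at most $n/\ell^3$ is at most $e^{-c_1n}$.
\end{lemma}

\begin{proof}
Fix a tournament with such a set $X$, and consider the following random process. Let $U_1=A$ and $X_1=X$. Given a weakly retentive set $X_i$ of $U_i$, of size $m_i$, choose $x_i$ uniformly among the $\lceil\sqrt{m_i}\,\rceil$ members of $X_i$ with the fewest dominators in $X_i$. Let $U_{i+1}=\dom_{U_i}(x_i)$. Stop if this set is empty, and otherwise let $X_{i+1}\subseteq X_i$ be weakly retentive in $U_{i+1}$. The resulting set $Q=\{x_1,x_2,\dots\}$ satisfies $\dom(Q)=\emptyset$.

In a tournament of order $m$, any $m-s+1$ in-degrees sum to at most $\binom m2-\binom{s-1}2$. So the $s$th smallest in-degree is at most $(m+s-2)/2$, and
\[
m_{i+1}\le\tfrac12(m_i+\sqrt{m_i}-1)\le\tfrac23m_i .
\]
The $m_i$ thus decrease geometrically, and $2^{|Q|-1}\le |X|\prod_i(1+m_i^{-1/2})=O(|X|)$.

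Run the process twice independently, using primes for the second run. Call $i$ \emph{marked} if $x_i=x'_j$ for some $j$ with $m'_j\le m_i$. Let $a$ be the number of marked indices, and define $a'$ symmetrically. Then $|Q\cap Q'|\le a+a'$, and so $2^{|Q\cap Q'|}\le(4^a+4^{a'})/2$. Given the second run and the earlier steps of the first, $i$ is marked with probability at most $g_i=(1+\log_{3/2}m_i)/\sqrt{m_i}$. Conditioning step by step shows that $4^a/\prod_i(1+3g_i)$ has expectation at most $1$. By the geometric decrease, $\sum_ig_i$ is bounded by an absolute constant. Hence $\mathbb E\,2^{|Q\cap Q'|}=O(1)$.

Now run the process $M=\lfloor n/\ell^3\rfloor\ge|X|$ times. For an absolute constant $C_1$, some outcome consists of sets $Q_1,\dots,Q_M$ with $\dom(Q_i)=\emptyset$ for all $i$ and
\begin{equation}\label{eq:overlap}
|Q_i|\le2\ell\ \text{ for all } i,\qquad \sum_{i,j}2^{|Q_i\cap Q_j|}\le C_1M^2 .
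\end{equation}

It remains to bound the probability that the random tournament contains such sets. At most $(n+1)^{2\ell M}=e^{o(n)}$ sequences satisfy \eqref{eq:overlap}. Fix one of them. For each of the at least $n/2$ alternatives $v$ outside $\bigcup_iQ_i$, let $N_v=\sum_{i:\,v\succ Q_i}2^{|Q_i|}$. These variables are independent, with $\mathbb E N_v=M$ and $\mathbb E N_v^2\le C_1M^2$. By the Cauchy--Schwarz inequality, $\Pr[N_v>0]\ge1/C_1$. So all sets $\dom(Q_i)$ are empty with probability at most $e^{-n/(2C_1)}$, and a union bound completes the proof.
\end{proof}

We also need two standard properties of random tournaments. Call an alternative $v$ \emph{balanced} for $X$ if $|\dom_X(v)|$ differs from $|X|/2$ by at most $\eps|X|$.

\begin{lemma}\label{lem:balance}
\begin{enumerate}
\item[(a)] Let $s\ge n^{0.01}$. With probability at least $1-e^{-\ell^5s}$, for every $X$ with $|X|\ge s$, fewer than $\ell^{10}$ alternatives are not balanced for $X$.
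\item[(b)] For every $\delta>0$, there is a constant $K$ such that the following holds with probability at least $1-e^{-n}$. For every $X$ with $|X|\ge\delta n$, there is a set $W$ with $|W|\le K$ such that $|D_X(u)\cap D_X(v)|\le0.3|X|$ for all distinct $u,v\notin W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $X$ of size $m\ge s$ and $W$ of size $\lceil\ell^{10}\rceil$. If $v\in W$ is not balanced, then $|\dom_{X\setminus W}(v)|$ deviates from its mean by at least $0.9\eps m$. These events are independent, and each has probability at most $e^{-\eps^2m}$. The total probability is at most $\sum_{m\ge s}n^{2m}e^{-\ell^6m}\le e^{-\ell^5s}$.

(b) Let $r=\lceil1000/\delta\rceil$, and fix $X$ and $r$ disjoint pairs. A pair that violates the inequality jointly dominates at least $0.29|X|$ members of $X$ outside these pairs. These events are independent, and each has probability at most $e^{-0.003\delta n}$. Except with probability $2^nn^{2r}e^{-3n}\le e^{-n}$, therefore, no $X$ has $r$ disjoint violating pairs. Let $W$ be the union of a maximal family of disjoint violating pairs, and let $K=2r$.
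\end{proof}

\subsection{From dominator sets to the whole tournament}

Call a probability distribution $\pi$ on $A$ \emph{$\lambda$-spread} in $T$ if $\pi(x)\le n^{-0.01}$ for all $x$, and $\pi(D(u)\cap D(v))\le\lambda$ for all but at most $\ell^{21}$ pairs $\{u,v\}$. The second condition says that almost every edge lies within $\dom(x)$ with probability at most $\lambda$ when $x$ is drawn from $\pi$. In the next lemma, $\pi$ may depend on $T$ in any way.

\begin{lemma}\label{lem:amplify}
Let $t\ge0$ and $\frac13\le\lambda\le1$. Let $\E$ be a set of tournaments on subsets of $A$ such that $\Pr[T|_U\in\E]\le e^{-t}$ for every fixed $U\subseteq A$. The probability that some $\lambda$-spread distribution is supported on $\{x:\dom(x)\in\E\}$ is at most
\[
\exp\bigl(-(1-9\eps)\,t/\lambda+\ell^{22}\bigr).
\]
\end{lemma}

\begin{proof}
Let $j=\lceil\ell^6\rceil$ and $L=\lceil\ell^2\rceil$. Suppose that such a distribution exists, and draw $L$ blocks of $j$ independent samples from it. With probability $1-o(1)$, all samples are distinct. A non-exceptional pair jointly dominates more than $(\lambda+\eps)j$ members of a given block with probability at most $e^{-2\ell^2}$. Hence there are $L$ disjoint sets $J$ of size $j$ such that
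\begin{enumerate}
\item[(i)] $\dom(x)\in\E$ for all $x\in J$, and
\item[(ii)] all but at most $\ell^{21}$ pairs lie in at most $(\lambda+\eps)j$ of the sets $\dom(x)$, $x\in J$.
\end{enumerate}

Let $E_x$ be the event that $\dom(x)\in\E$, so that $\Pr[E_x]\le e^{-t}$. Call a set $J$ of size $j$ \emph{heavy} if, for some $x\in J$, the probability of $E_x$ given the edges that meet $J$ exceeds $e^{-(1-6\eps)t}$. By Markov's inequality, a fixed $J$ is heavy with probability at most $je^{-6\eps t}$. An edge meets at most two of $L$ disjoint sets. By \eqref{eq:finner}, the probability that there are $L$ disjoint heavy sets is thus at most
\[
n^{jL}\bigl(je^{-6\eps t}\bigr)^{L/2}\le\exp\bigl(-3t+O(\ell^9)\bigr).
\]

Otherwise, some $J$ that satisfies (i) and (ii) is not heavy. Fix $J$ and condition on the edges that meet it. This determines the sets $\dom(x)$ for $x\in J$, whether (ii) holds, and whether $J$ is heavy. Suppose that (ii) holds and $J$ is not heavy. Condition also on the orientations of the exceptional pairs in (ii). This increases the probability of each $E_x$ by a factor of at most $2^{\ell^{21}}$. Every remaining edge is used by at most $(\lambda+\eps)j$ of the events $E_x$ with $x\in J$. By \eqref{eq:finner}, (i) has conditional probability at most
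\[
\bigl(2^{\ell^{21}}e^{-(1-6\eps)t}\bigr)^{1/(\lambda+\eps)}\le\exp\bigl(-(1-9\eps)t/\lambda+3\ell^{21}\bigr).
\]
Summing over the at most $n^j$ sets $J$ and adding the first bound proves the lemma.
\end{proof}

For $\lambda$ close to $1/2$, the exponent roughly doubles, and so does the order of the tournament. This turns a weak estimate at one scale into an exponential estimate at all larger scales.

\begin{lemma}\label{lem:propagate}
There is an absolute constant $n_0$ with the following property. Let $N\ge n_0$ and $0<\rho\le1$. Suppose that, for all $m$ with $N/3\le m\le N$, a random tournament of order $m$ has a retentive set of size at most $\rho m$ with probability at most $\exp(-m^{0.01})$. Then there is $\gamma>0$ such that, for all $n\ge N$, the probability that $T$ has a retentive set of size at most $0.9\rho n$ is at most $e^{-\gamma n}$. The same implication holds for weakly retentive sets.
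\end{lemma}

\begin{proof}
The argument is identical for both notions. Let $\varphi(m)=1+50/\ln m$ and $\gamma=N^{-0.99}/2$. If $n_0$ is large, then $\varphi(m)\le1.1$ for $m\ge N/3$, and
\begin{equation}\label{eq:phi}
\varphi(m)\ge(1+30\eps)\varphi(n)\qquad\text{for } N/3\le m\le0.51n.
\end{equation}
Call a tournament of order $m$ \emph{bad} if it has a retentive set of size at most $0.9\rho\varphi(m)m$. We show by induction that this has probability at most $\exp(-\gamma\varphi(m)m)$ for all $m\ge N/3$. For $m\le N$, this follows from the assumption.

Let $n>N$, and let $X$ witness that $T$ is bad. Apart from an event of probability at most $e^{-c_1n}+e^{-n}$, Lemma~\ref{lem:small} gives $|X|>n/\ell^3$, and the conclusion of Lemma~\ref{lem:balance}(a) holds with $s=n/\ell^3$. Let $X'$ consist of the members of $X$ that are balanced for both $X$ and $A$, so that $|X\setminus X'|\le2\ell^{10}$.

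For $x\in X'$, the order $m$ of $\dom(x)$ is within $\eps n$ of $n/2$. Moreover, $\dom(x)$ has a retentive set contained in $X$, whose size is at most
\[
(\tfrac12+\eps)|X|\le(1+5\eps)\,0.9\rho\varphi(n)m\le0.9\rho\varphi(m)m.
\]
So $\dom(x)$ is bad. The uniform distribution on $X'$ is $(\frac12+2\eps)$-spread, because a pair can only be exceptional if neither of its members is balanced for $X$.

Apply Lemma~\ref{lem:amplify} to the bad tournaments whose order is within $\eps n$ of $n/2$. By induction and \eqref{eq:phi}, we may take $t=\gamma(1+30\eps)\varphi(n)(\frac12-\eps)n$. Thus
\[
\Pr[T\text{ is bad}]\le e^{-c_1n}+e^{-n}+\exp\bigl(-(1+14\eps)\gamma\varphi(n)n+\ell^{22}\bigr).
\]
Since $\gamma n\ge n^{0.01}/2$ and $\gamma\le n_0^{-0.99}$, this is at most $\exp(-\gamma\varphi(n)n)$ if $n_0$ is large enough.
\end{proof}

For $N=n_0$ and $\rho=1/(2n_0)$, the assumption of Lemma~\ref{lem:propagate} holds trivially because $\rho m<1$. For the same reason, the conclusion then also holds for $n<n_0$.

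\begin{corollary}\label{cor:linear}
There are $\delta,c_2>0$ such that, for all $n$, the probability that $T$ has a weakly retentive set of size at most $\delta n$ is at most $e^{-c_2n}$.
\end{corollary}

\subsection{Large sets}

Fix $\delta$ as in Corollary~\ref{cor:linear} and the corresponding $K$ from Lemma~\ref{lem:balance}(b). Call a tournament of order $n$ \emph{typical} if the conclusion of Lemma~\ref{lem:balance}(a) holds with $s=n^{0.05}$ and if, for every $Q$ with $|Q|\le\ell/2$, the tournament $U=\dom(Q)$
\begin{itemize}
\item has at least $\sqrt n$ alternatives,
\item has no retentive set of size at most $\delta|U|$, and
\item satisfies the conclusion of Lemma~\ref{lem:balance}(b), with $|U|$ in place of $n$.
\end{itemize}
There are at most $e^{\ell^2}$ sets $Q$, and $\mathbb E|\dom(Q)|\ge n^{0.6}$ for each of them. So each fails with probability $e^{-\Omega(\sqrt n)}$, and $T$ is typical except with probability $\exp(-n^{0.05})$.

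Our aim is to find a $\lambda$-spread distribution with $\lambda<1/2$ on every retentive set. The obstacle is that a few alternatives may dominate most of the set. The next lemma allows us to counteract them.

\begin{lemma}\label{lem:rich}
In a typical tournament, every alternative $u$ has at least $n^{0.1}$ dominators in every retentive set $X$.
\end{lemma}

\begin{proof}
Suppose that $|\dom_X(u)|<n^{0.1}$. We maintain a set $Q$ with $u\in U=\dom(Q)$, a retentive set $R$ of $U$, and the set $Z=\dom_R(u)$. Initially, $Q=\emptyset$ and $R=X$. A step chooses some $x\in D_R(u)$, adds it to $Q$, and replaces $R$ by $\teq(\dom_U(x))\subseteq R$. The new set $Z$ is then contained in $\dom_Z(x)$.

As long as $|Q|\le\ell/2-1$, we have $|R|>\delta\sqrt n$ and $|Z|=o(|R|)$. Moreover, $Z\ne\emptyset$. This follows from (W2) if $u\notin R$, and from $\emptyset\ne\teq(\dom_U(u))\subseteq R$ if $u\in R$.

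First suppose that $|Z|\ge25(K+1)$. Let $W$ be the set that Lemma~\ref{lem:balance}(b) provides for $R$ in $U$. At most one alternative in $U\setminus W$ dominates more than $0.65|R|$ members of $R$. The average of $|\dom_Z(x)|$ over $x\in R$ is therefore at most $0.65|Z|+K+1\le0.69|Z|$. Since $u$ dominates all but $o(|R|)$ members of $R$, we can choose $x\in D_R(u)$ with $|\dom_Z(x)|\le0.7|Z|$.

If $|Z|<25(K+1)$, take any $z\in Z$. The set $\teq(\dom_U(z))\subseteq R$ has more than $\delta\sqrt n$ members, so we can choose $x$ in this set and outside $Z\cup\{u\}$. This step removes $z$ from $Z$.

Hence $Z$ is empty after at most $0.1\ell/\ln(1/0.7)+O(1)<\ell/2-1$ steps, a contradiction.
\end{proof}

From now on, let $\lambda=\frac12-\frac{0.1}{K+1}$.

\begin{lemma}\label{lem:spread}
Let $X$ be a retentive set in a typical tournament, and let $Y\subseteq A$ with $|Y|\ge n^{0.05}$. Some $\lambda$-spread distribution is supported on the members of $X$ that are balanced for $Y$.
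\end{lemma}

\begin{proof}
Let $W$ be the set that Lemma~\ref{lem:balance}(b) provides for $X$. Consider $X$ and the sets $\dom_X(w)$ for $w\in W$. These are at most $K+1$ sets, each of size at least $n^{0.1}$ by Lemma~\ref{lem:rich}. Let $\pi$ be the average of the uniform distributions on them.

All but at most $\ell^{21}$ pairs $\{u,v\}$ contain an alternative that is balanced for all these sets. For such a pair, each of the uniform distributions gives $D(u)\cap D(v)$ probability at most $\frac12+\eps$. One of them gives it probability at most $0.3$, namely the one on $X$ if $u,v\notin W$, and the one on $\dom_X(w)$ if $w\in W\cap\{u,v\}$. Hence
\[
\pi(D(u)\cap D(v))\le\tfrac12+\eps-\tfrac{0.2}{K+1}.
\]
We also have $\pi(x)\le n^{-0.1}$ for all $x$, so the alternatives that are not balanced for $Y$ have total probability $o(1)$. Conditioning on their complement gives the desired distribution.
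\end{proof}

\begin{lemma}\label{lem:large}
The probability that $T$ has a retentive set of size at most $0.6n$ is at most $\exp(-n^{0.01})$.
\end{lemma}

\begin{proof}
Call $T$ \emph{$i$-typical} if $\dom(Q)$ is typical, with respect to its own order, for all $Q$ with $|Q|\le i$. For fixed $i$, all these sets have size $\Omega(n)$ except with probability $e^{-\Omega(n)}$. So $T$ is $i$-typical except with probability $\exp(-n^{0.04})$.

Fix $\mu$ with $1<\mu<1/(2\lambda)$. We claim that, for all fixed $i\ge0$ and $\beta>0$, all large $n$, and every fixed $Y\subseteq A$ with $|Y|\ge\beta n$,
\begin{equation}\label{eq:gain}
\Pr[T\text{ is $i$-typical and has a retentive set disjoint from }Y]\le\exp(-\delta\mu^i|Y|).
\end{equation}

Let $i=0$. A typical tournament has at most $1/\delta$ minimal retentive sets, each of size more than $\delta n$. Relabeling the alternatives uniformly at random does not change the distribution of $T$. Afterwards, each of these sets misses $Y$ with probability at most $(1-\delta)^{|Y|}$. This gives the bound $\delta^{-1}(1-\delta)^{|Y|}\le e^{-\delta|Y|}$.

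For the step from $i$ to $i+1$, let $\E$ consist of the $i$-typical tournaments on sets $U\subseteq A$ with $|U\cap Y|\ge(\frac12-\eps)|Y|$ that have a retentive set disjoint from $Y$. By the claim for $i$ and $\beta/3$, the assumption of Lemma~\ref{lem:amplify} holds with $t=\delta\mu^i(\frac12-\eps)|Y|$. Suppose that $T$ is $(i+1)$-typical and has a retentive set $X$ disjoint from $Y$. If $x\in X$ is balanced for $Y$, then $\dom(x)\in\E$, since $\teq(\dom(x))\subseteq X$. By Lemmas~\ref{lem:spread} and~\ref{lem:amplify}, the probability in question is at most
\[
\exp\Bigl(-(1-o(1))\frac{\delta\mu^i|Y|}{2\lambda}\Bigr)\le\exp(-\delta\mu^{i+1}|Y|).
\]

This proves \eqref{eq:gain}. Now let $\beta=0.4$ and choose $i$ with $0.4\delta\mu^i\ge2$. A union bound over $Y$ shows that the probability in the lemma is at most $\exp(-n^{0.04})+2^ne^{-2n}$.
\end{proof}

\subsection{Many sets}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
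One of any two disjoint sets has size at most $n/2$. Lemma~\ref{lem:large} allows us to apply Lemma~\ref{lem:propagate} with $\rho=0.6$ and a large $N$. This gives $c_3>0$ with $p_{\teq}(n,2)\le e^{-c_3n}$ for large $n$. Transitive tournaments show that $p_{\teq}(n,2)<1$, so after decreasing $c_3$ the bound holds for all $n$. As $p_{\teq}(n,k)\le p_{\teq}(n,2)$, this settles all $k$ up to any fixed constant $k_0$.

Now let $k>k_0\ge4/\delta$ and $r=\lfloor k/2\rfloor$. Among $k$ disjoint retentive sets, let $R_1,\dots,R_r$ be the $r$ smallest, and let $O$ be the complement of their union. Then $|O|\ge n/2$ and $|R_i|\le2n/k\le\delta|O|$. By (W1) and (W3), each $R_i$ is weakly retentive in $R_i\cup O$.

For fixed disjoint sets $R_1,\dots,R_r$ satisfying these size bounds, each of these $r$ events has probability at most $e^{-c_2n/2}$ by Corollary~\ref{cor:linear}. By (W4), the events depend on disjoint sets of edges and are therefore independent. There are at most $(r+1)^n$ choices for the sets, so
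\[
p_{\teq}(n,k)\le\exp\bigl(n\ln(r+1)-c_2rn/2\bigr)\le e^{-c_2kn/8},
\]
provided that $k_0$ is large enough.
\end{proof}

\section{The Set of 3-Kings}

The following proof ends with a count over an alternating cycle. Alternating sequences of this kind go back to the proof by \citet{Dut88} that covering sets intersect.

\begin{proof}[Proof of Theorem~\ref{thm:kings}]
Suppose that $X$ and $Y$ are disjoint and $K_3$-retentive. We first show the following statement, which also holds with $X$ and $Y$ exchanged.
\begin{itemize}
\item[$(*)$] If $x\in X$ and $y\in\dom_Y(x)$, then some $z\in\dom_X(x)$ dominates $y$ and every alternative that $y$ reaches in at most two steps within $\dom(x)$.
\end{itemize}
Work within $\dom(x)$. As $y$ is not a $3$-king, the set $F$ of alternatives that it cannot reach in at most three steps is nonempty. Every member of $F$ has the required dominance property. Take $z\in F$ with the fewest dominators. If $z$ were not a $2$-king, there would be some $z'\succ z$ all of whose dominators dominate $z$. Then $z'$ would belong to $F$ and have fewer dominators than $z$. So $z\in K_3(\dom(x))\subseteq X$, which proves $(*)$.

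Every $x\in X$ has a dominator in $Y$, for if $x\succ y$ with $y\in Y$, then $(*)$ provides one. Apply $(*)$ to $x$ and a $2$-king $y_x$ of $\dom_Y(x)$, and call the resulting alternative $h(x)$. It dominates $x$ and all of $\dom_Y(x)$. Hence no member of $Y$ dominates both $x$ and $h(x)$. Nor is any $y\in Y$ dominated by both, because $(*)$ applied to $y$ and $h(x)$ would then give a member of $Y$ that dominates both. Thus
\[
\dom_Y(h(x))=Y\setminus\dom_Y(x).
\]

Take a cycle of the map $h\colon X\to X$. By the last equation, it has even length $2m$ and alternates between two sets $P$ and $P'$ of size $m$, on each of which $\dom_Y$ is constant. For $x\in P$, we have $y_x\succ P$, so $h(x)$ dominates $x$ and all of $\dom_P(x)$. Since $h$ maps $P$ bijectively to $P'$, at least $m+\binom m2>m^2/2$ edges point from $P'$ to $P$. By symmetry, more than $m^2/2$ edges point from $P$ to $P'$, a contradiction.
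\end{proof}

\end{document}
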